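# Information per Spike Determines the Cost of Replacing Firing Correlations by Firing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neurons that share inputs fire in a correlated way. We determine how large a firing rate model has to be in order to reproduce the computational effect of these correlations. We consider networks of threshold neurons that receive Poisson spike trains through unreliable synapses.

The answer is $e^{C}$, up to lower order terms in the exponent. Here $C$ is the Shannon capacity of the channel from the identity of one input spike to the pattern of synaptic releases that it causes. For every matrix of release probabilities, this many weighted sums of the input rates are necessary and sufficient to determine the joint distribution of the synaptic input to within a small error. With an additional factor for the size of the spiking network, the same number of sigmoidal gates suffices to compute its output rate.

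The exponent is attained by an explicit network of $k+O(\log k)$ spiking neurons. Its output rate cannot be approximated within a small constant by fewer than $2^{k-1}$ standard gates, whatever their depth, weights and activation functions. For recurrent networks an exponential gap holds against all continuous state space models.

## 1 Introduction

Cortical neurons fire irregularly and share many of their afferents [Shadlen, Newsome, 1998], and central synapses often fail to transmit a spike [Allen, Stevens, 1994]. Shared input suffices to generate firing correlations of high order [Macke et al., 2011]. Standard neural network models discard these correlations and keep one number per neuron, its firing rate. Whether anything essential is lost in this way has long been debated (see [Brette, 2015]).

Maass [Maass, 2000] observed that the question has to be posed quantitatively, since sigmoidal nets are universal approximators: how many more gates does a rate model need? He added a variable $c(T)$ for the correlation within each set $T$ of neurons, and proved separation results for the extended model. In these results the correlations are either supplied as additional inputs, or combined by exponentially many freely chosen weights. He left open how much of this freedom is available to neurons, whose correlations have to arise from an actual spike process.

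Other separation results address different questions. The lower bounds in [Maass, 1997] compare sigmoidal nets with a spiking neuron whose input is coded in firing times. Those in [Koiran, 1996] and [Li et al., 2026] concern boolean functions and specific activation functions. For stochastic spiking networks, [Lynch et al., 2017] prove a separation in the opposite direction. In theoretical neuroscience one usually supplements firing rates by correlations of low order (see for example [Buice et al., 2010], [Painchaud et al., 2022]). To our knowledge, neither an exponential advantage of correlations generated by common input nor a general bound on this advantage has been proved.

In this article we prove both, and the two bounds match. Inputs and outputs are firing rates, and all correlations arise inside the network. The quantity that governs the answer is the amount $C$ of information that one spike can convey about its origin. The number of variables needed by a rate description is $e^{(1+o(1))C}$ as soon as $C$ grows faster than $\log^3 n$, where $n$ is the number of postsynaptic sites. This holds for *each* connectivity matrix, for any number of inputs, and uniformly from very sparse to arbitrarily intense input activity.

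The closest earlier results belong to information theory. For many independent uses of a channel, capacity governs identification codes [Ahlswede, Dueck, 1989], the approximation of output distributions [Han, Verdú, 1993], and channel simulation [Bennett et al., 2002]. We use random coding ideas from these works, but three further difficulties have to be overcome.

- The connectivity matrix is arbitrary, and $C$ may be far smaller than $\sqrt n$. Concentration estimates on the scale $\sqrt n$, as in [Polyanskiy, Verdú, 2014], are then useless.
- The effects of arbitrarily many spikes are superimposed.
- The simulating net is deterministic, and its size has to be nearly linear in $e^C$.

Section 2 defines the model, and section 3 gives the explicit separation. In section 4 we prove the capacity law, and in section 5 we turn it into a simulation by sigmoidal nets. Section 6 treats recurrent networks. Section 7 contains the conclusions.

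## 2 Definition of the Model

A *spiking network* $\mathcal S$ has input neurons $u_1,\dots,u_d$ and is observed during one time window. Its input is a vector $x\in[0,\infty)^d$ of firing rates. The $u_i$ emit independent Poisson numbers of spikes with means $x_i$.

The spikes arrive at $n\ge2$ *sites*. A site stands for a group of synapses of equal efficacy on one neuron or dendritic branch. A spike of $u_i$ causes a release at site $j$ with probability $p_{ji}$, independently for all spikes and sites. Its *release pattern* $y\in\{0,1\}^n$ therefore has the distribution

$$P_i(y)=\prod_{j=1}^n p_{ji}^{\,y_j}(1-p_{ji})^{1-y_j}. \tag{2.1}$$

We only assume that $0\le p_{ji}\le1-\eta$ for some $\eta>0$. Let $V\in\mathbf N^n$ be the sum of all release patterns, and let $\mathcal L_x$ be its distribution. Thinning of shared Poisson trains is a common model for correlated input, see [Kuhn et al., 2003].

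The network has $s$ further neurons $v_1,\dots,v_s$ with outputs $o(v_l)\in\{0,1\}$. Neuron $v_l$ fires if and only if

$$\sum_j\alpha_{lj}V_j+\sum_{l'<l}\beta_{ll'}\,o(v_{l'})\ \ge\ \vartheta_l . \tag{2.2}$$

The weights are arbitrary reals. The thresholds may be random, independently of $V$. The *output rate* $f_{\mathcal S}(x)$ is the probability that $v_s$ fires.

For a nonempty set $T$ of sites, the joint cumulant of the $V_j$ with $j\in T$ is

$$c(T)=\sum_i x_i\prod_{j\in T}p_{ji}. \tag{2.3}$$

This is the rate of spikes that cause a release at all sites in $T$. By inclusion and exclusion, these $2^n-1$ numbers determine $\mathcal L_x$. Equation (2.3) has the form of the common input term in [Maass, 2000], but its coefficients are dictated by the synapses.

A *standard net* is a feedforward circuit with inputs $x_1,\dots,x_d$. Each gate applies some function $\mathbf R\to\mathbf R$ to an affine combination of inputs and earlier gates. An *entry gate* is a gate with a nonzero weight from some input. If there are $m$ entry gates, then the output depends on $x$ only through $m$ linear forms.

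This suggests the following measure for the number of correlation variables that really matter. We write $\mathrm{TV}$ for total variation distance. The *rate dimension* $\dim_\varepsilon(p)$ is the least $m\ge1$ for which some $A\in\mathbf R^{m\times d}$ satisfies

$$Ax=Ax'\ \Longrightarrow\ \mathrm{TV}(\mathcal L_x,\mathcal L_{x'})\le\varepsilon\qquad\text{for all }x,x'\in[0,\infty)^d .$$

Finally, the *capacity* of $p$, in nats, is

$$C=\max_\omega I(i;Y), \tag{2.4}$$

where $i$ has distribution $\omega$ and $Y$ is drawn from $P_i$. Thus $C\le\min(\ln d,\,n\ln2)$. For a given error $0<\varepsilon\le1/10$ we set

$$L=\ln\frac{n}{\eta\varepsilon},\qquad \Gamma=L^{3/2}\sqrt C+L^2 .$$

Implied constants are absolute unless a parameter is declared to be fixed.

## 3 The Computational Power of Correlations Caused by Common Input

We first exhibit a small network that reads out any one of exponentially many correlation variables. Inhibitory control inputs select the variable.

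**Theorem 3.1** *Fix a release probability $p_0\in(0,1)$. For every $k\ge1$ there is a spiking network $\mathcal S$ with $2^k+k$ inputs, $O(k\log 2k)$ sites, $k+\lfloor\log_2k\rfloor+1$ neurons, and all $p_{ji}\in\{0,p_0\}$, that has the following property.*

*Any standard net that approximates $f_{\mathcal S}$ within $1/20$ has at least $2^{k-1}$ entry gates. This holds even if the approximation is required only for total input rates $O(k\log 2k)$.*

**Proof:** Let $N=2^k$ and $r=\lceil\ln(200k)/p_0\rceil$. There is a data input $u_a$ for every $a\in\{0,1\}^k$, and there are $k$ control inputs. Each of the neurons $v_1,\dots,v_k$ has $r$ excitatory sites of weight $1$, one inhibitory site of weight $-r$, and threshold $1$. Input $u_a$ is connected to the excitatory sites of $v_j$ if $a_j=1$. The $j$-th control input is connected to the inhibitory site of $v_j$. The remaining neurons compute the binary digits of $\sum_{j\le k}o(v_j)$, starting with the most significant one. So the output neuron computes the parity of this sum.

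For $T\subseteq\{1,\dots,k\}$ put $\chi_T(a)=(-1)^{\sum_{j\in T}a_j}$. Give the $j$-th control input the rate $0$ if $j\in T$, and the rate $r$ otherwise. If the only data spike comes from $u_a$, then $v_j$ fires precisely when $j\in T$ and $a_j=1$, except with probability at most $e^{-rp_0}\le1/(200k)$. We only need the following consequence.

(∗) If exactly one data spike occurs, and it comes from $u_a$, then with probability at least $39/40$ the output neuron reports correctly whether $\chi_T(a)=-1$.

Consider a standard net with fewer than $N/2$ entry gates. Let $W\subseteq\mathbf R^N$ be the space of vectors that are orthogonal to the all-ones vector and to the data weights of each entry gate. Then $\dim W\ge N/2$.

We now use the familiar argument for the approximate rank of Hadamard matrices (see [Klivans, Sherstov, 2010]). The vectors $\chi_T/\sqrt N$ form an orthonormal basis. Hence for some $T$ the orthogonal projection $h$ of $\chi_T$ onto $W$ satisfies $\|h\|_2^2\ge N/2$. Therefore

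$$\frac{\langle h,\chi_T\rangle}{\|h\|_1}\ \ge\ \frac{\|h\|_2^2}{\sqrt N\,\|h\|_2}\ \ge\ \frac1{\sqrt2}. \tag{3.1}$$

Write $h=h_+-h_-$ for the decomposition into positive and negative parts. Let $x$ and $x'$ have data rates $h_-/\|h\|_1$ and $h_+/\|h\|_1$, and let both have the control rates for $T$. The standard net gives the same output on $x$ and $x'$.

In both cases the number of data spikes is Poisson with mean $1/2$. It equals $1$ with probability greater than $0.303$, and it exceeds $1$ with probability less than $0.091$. Without a data spike, $\mathcal S$ behaves identically on $x$ and $x'$. Given one data spike, the probabilities of $\chi_T(a)=-1$ differ by the left side of (3.1). By (∗),

$$f_{\mathcal S}(x)-f_{\mathcal S}(x')\ \ge\ 0.303\,\Big(\frac1{\sqrt2}-\frac1{20}\Big)-0.091\ >\ \frac1{10}.$$

So the standard net errs by more than $1/20$ on $x$ or on $x'$. ∎

**Remark 3.2** The effect is carried by correlations of high order. For large $k$ and at most $2^{k-2}$ entry gates, we can also make $W$ orthogonal to the $o(2^k)$ vectors $\chi_S$ with $|S|\le k/3$. Then the data rates in $x$ and $x'$ have equal marginals on every such $S$. Hence any set of at most $k/3$ of the neurons $v_1,\dots,v_k$ has *exactly* the same joint firing distribution under $x$ and $x'$.

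The proof also applies to the model of [Maass, 2000], provided that no product term contains an input rate. A network of $g$ complex gates that uses $c(T)$ only for $|T|\le\ell$ reads its input through at most $2(g+1)^\ell$ linear forms. To approximate $f_{\mathcal S}$ with $k^{O(1)}$ gates, it needs correlations of order $\ell=\Omega(k/\log k)$.

## 4 The Number of Variables Needed to Describe All Correlations

We now turn to arbitrary release matrices.

**Theorem 4.1** *For every release matrix $p$ and every $0<\varepsilon\le1/10$,*

$$\big|\ln\dim_\varepsilon(p)-C\big|\ =\ O(\Gamma).$$

The error term depends neither on the number of inputs nor on their rates. We prepare the proof with four lemmas. The first is a variant of the convex concentration inequalities of [Maurey, 1991], [Marton, 1996] and [Samson, 2003].

**Lemma 4.2** *Let $Y\in\{0,1\}^n$ have independent coordinates with means $p_j$. Let $f,h:\{0,1\}^n\to\mathbf R$ and $g:\{0,1\}^n\to[-1,1]^n$ satisfy $f(y)\le h(z)+\langle g(z),y-z\rangle$ for all $y,z$. Then*

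$$\ln\mathbf E\,e^{f(Y)}\ \le\ \mathbf E\,h(Y)+\mathbf E\sum_j|Y_j-p_j|\,g_j(Y)^2 .$$

**Proof:** First let $n=1$. By symmetry assume $\Delta=f(1)-f(0)\ge0$. On $[0,\infty)$ the function $\psi(a)=\ln\mathbf Ee^{a(Y-p)}$ has slope between $0$ and $1-p$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\psi(a)\le p(1-p)a^2$ for $0\le a\le1$.

Put $a=\max(g(0),0)$. The hypothesis gives $h(1)\ge f(1)$ and $h(0)\ge f(0)+(\Delta-a)_+$. Hence

$$\ln\mathbf Ee^f=\mathbf Ef+\psi(\Delta)\le\mathbf Ef+\psi(a)+(1-p)(\Delta-a)_+\le\mathbf Eh+p(1-p)g(0)^2,$$

which implies the claim.

For $n>1$ let $\mathbf E'$ average over the first $n-1$ coordinates. Define functions of the last coordinate by

$$\bar f=\ln\mathbf E'e^f,\qquad \bar h=\mathbf E'\Big[h+\sum_{j<n}|Y_j-p_j|g_j^2\Big],\qquad\bar g=\mathbf E'g_n .$$

For fixed $y_n,z_n$, apply the induction hypothesis to $f(\cdot,y_n)$ and $h(\cdot,z_n)+g_n(\cdot,z_n)(y_n-z_n)$. It gives $\bar f(y_n)\le\bar h(z_n)+\bar g(z_n)(y_n-z_n)$. Now use the case $n=1$ and $\bar g^2\le\mathbf E'g_n^2$. ∎

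The next lemma shows that the information in a release pattern fluctuates on a scale set by its mean, however large $n$ is.

**Lemma 4.3** *Let $b\ge1$ and assume that all $p_{ji}$ lie in $[e^{-b},1-e^{-b}]$. For a distribution $\omega$ on the inputs put*

$$Q=\sum_i\omega_iP_i,\qquad F_i=\ln\frac{P_i}Q,\qquad I_i=\mathbf E_{P_i}F_i,\qquad I=\sum_i\omega_iI_i .$$

*There are numbers $W_i\ge0$ with $\sum_i\omega_iW_i\le128\,b^2I$ such that*

$$\ln\mathbf E_{P_i}e^{tF_i}\le tI_i+t^2W_i\qquad\text{for }0\le t\le\frac1{2b}. \tag{4.1}$$

**Proof:** Let $\theta_i\in[-b,b]^n$ have coordinates $\theta_{ji}=\ln(p_{ji}/(1-p_{ji}))$. Then $P_i(y)=P_i(z)e^{\langle\theta_i,y-z\rangle}$. Let $\bar\theta(z)$ be the mean of $\theta_{i'}$ under the posterior distribution $\omega_{i'}P_{i'}(z)/Q(z)$. By Jensen's inequality $Q(y)\ge Q(z)e^{\langle\bar\theta(z),y-z\rangle}$, and so

$$F_i(y)\le F_i(z)+\langle\theta_i-\bar\theta(z),\,y-z\rangle .$$

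Draw $i$ from $\omega$, then $Y$ from $P_i$, and then $i'$ from the posterior given $Y$. Put

$$Z(i,i',y)=\sum_j|y_j-p_{ji}|\,(\theta_{ji}-\theta_{ji'})^2,\qquad W_i=\mathbf E[Z(i,i',Y)\mid i].$$

Lemma 4.2 with $f=h=tF_i$, together with Jensen's inequality for the square, gives (4.1).

It remains to bound $\mathbf EZ$. We claim that with $c=1/(128b^2)$,

$$\sum_y\sqrt{P_i(y)P_{i'}(y)}\;e^{cZ(i,i',y)}\le1\qquad\text{for all }i,i'. \tag{4.2}$$

The sum factors over the sites, so we consider one site with probabilities $p,p'$. Write

$$\bar p=1-p,\quad \bar p'=1-p',\quad A=\sqrt{p\bar p'},\quad B=\sqrt{p'\bar p},\quad \Delta=2\ln(A/B).$$

Here $\Delta$ is the difference of the two values of $\theta$, so $|\Delta|\le2b$. Without the exponential, the factor equals

$$\sqrt{pp'}+\sqrt{\bar p\bar p'}=\sqrt{1-(A-B)^2}\le1-\tfrac12(A-B)^2 .$$

Since $e^u\le1+2u$ on $[0,1]$, the exponential adds at most

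$$2c\Delta^2\big(\bar p\sqrt{pp'}+p\sqrt{\bar p\bar p'}\big)=2c\Delta^2\sqrt{p\bar p}\,(A+B)\le4c\Delta^2\max(A,B)^2 .$$

The last step uses that $p'\ge p$ or $\bar p'\ge\bar p$. Moreover

$$\frac{|A-B|}{\max(A,B)}=1-e^{-|\Delta|/2}\ge\frac{|\Delta|}{2+|\Delta|}\ge\frac{|\Delta|}{4b}.$$

So the added amount is at most $64cb^2(A-B)^2=\frac12(A-B)^2$. This proves (4.2).

We conclude with a change of measure of the kind used in [Zhang, 2006]. The triple $(i,i',Y)$ has distribution $\omega_i\omega_{i'}P_i(y)P_{i'}(y)/Q(y)$. Hence (4.2) implies

$$\mathbf E\exp\big(cZ-\tfrac12F_i(Y)-\tfrac12F_{i'}(Y)\big)\le1 .$$

Both $F_i(Y)$ and $F_{i'}(Y)$ have mean $I$. Jensen's inequality yields $c\,\mathbf EZ\le I$. ∎

We will perturb the release matrix slightly. Changing each entry by at most $2/n^2$ moves each $P_i$ by at most $2/n$ in total variation. By Fano's inequality, this changes the entropies in (2.4), and hence $C$, by $O(1)$.

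For the upper bounds we adopt some conventions. By decreasing $\eta$ and $\varepsilon$ we may assume that their reciprocals are integers and that $\eta\le1/n^2$. It also suffices to achieve error $O(\varepsilon)$. These changes affect $L$ only by a constant factor.

Put $p'_{ji}=p_{ji}/(1-\eta)$, and let $P'_i$ and $U$ be the pattern distributions and the count vector for $p'$. We obtain $V$ from $U$ by *thinning*, that is, by keeping each release independently with probability $1-\eta$.

**Lemma 4.4** *Let $0<\delta<1$ with $\ln(1/\delta)=O(L)$. There are distributions $Q,\bar P_1,\dots,\bar P_d$ on $\{0,1\}^n$ with*

$$\mathrm{TV}(\bar P_i,P_i')\le\delta,\qquad r_i:=\bar P_i/Q\le K,\qquad K\le\min\big(d,\ e^{C+O(\Gamma)}\big).$$

*At most $D=(2n/\delta)^{O(n)}$ of the $\bar P_i$ are different.*

**Proof:** Round each $p'_{ji}$ to the nearest multiple of $1/\lceil2n^2/\delta\rceil$ that lies strictly between $0$ and $1$. This gives at most $D$ different distributions $\tilde P_i$, with $\mathrm{TV}(\tilde P_i,P_i')\le\delta/2$ and capacity $\tilde C=C+O(1)$. Taking $\bar P_i=\tilde P_i$, and their average as $Q$, achieves $K\le d$.

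For the other bound we apply Lemma 4.3 to the rounded matrix, with $b=O(L)$. Put

$$t=\min\Big(\frac1{2b},\ \frac1b\sqrt{\frac L{\tilde C+1}}\Big),\qquad a=(1+128b^2t)\,\tilde C+1 .$$

We treat the different $\tilde P_i$ in rounds. In each round let $\omega$ be uniform on those not yet treated. The average of $I_i+tW_i$ is at most $a-1$. So at least a fraction $1/a$ of them satisfy $I_i+tW_i\le a$, and we treat these. By (4.1) and Markov's inequality, each of them gives probability at least $1-\delta/2$ to the event

$$F_i\le a+t^{-1}\ln(2/\delta).$$

Let $\bar P_i$ be $\tilde P_i$ conditioned on this event.

There are at most $a\ln D+1=e^{O(L)}$ rounds. Let $Q$ be the average of the mixtures used in the rounds. Then

$$\ln r_i\le a+t^{-1}\ln(2/\delta)+O(L)\le C+O\big(b\sqrt{LC}+bL\big). \tag{4.3}$$

Since $b=O(L)$, this is $C+O(\Gamma)$. ∎

Lemma 4.4 allows an error $\delta$ for each spike, while the number of spikes is unbounded. The last lemma shows that polynomially many spikes can stand in for all of them. Put

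$$\mu_j=\sum_ip'_{ji}x_i,\qquad \pi_j=\sum_i\frac{p'_{ji}x_i}{\mu_j}\,P_i'\quad(\text{if }\mu_j>0).$$

**Lemma 4.5** *There are a number $q=e^{O(L)}$ and a randomized procedure, independent of $p$ and $x$, with the following property. Suppose that it receives numbers $\tilde\mu_j\ge0$ with $\mu_j-\varepsilon/n\le\tilde\mu_j\le\mu_j$, and $q$ independent samples from $\pi_j$ for each $j$ with $\tilde\mu_j>0$. Then its output distribution is within $O(\varepsilon)$ of $\mathcal L_x$ in total variation.*

*For rational $\tilde\mu_j$ it can be carried out by a boolean circuit with random bits, of size polynomial in $q$ and the bit length of the $\tilde\mu_j$.*

**Proof:** Number the sites so that $\tilde\mu_1\le\dots\le\tilde\mu_n$. Define a subprobability measure $\kappa_j$ as follows: draw $y$ from $\pi_j$, set $y_j=1$, and discard $y$ unless $y_1=\dots=y_{j-1}=0$. Since each $P'_i$ is a product measure, the nonzero patterns that make up $U$ form a Poisson process with intensity $\sum_j\mu_j\kappa_j$.

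We replace $\mu_j$ by $\tilde\mu_j$ in this intensity. This removes mass at most $\varepsilon$, so it changes the distribution of $U$ by at most $\varepsilon$. Each $U_l$ is now Poisson with mean within $1$ of $\tilde\mu_l$.

Let $\Lambda=n^{12}\eta^{-3}\varepsilon^{-6}$. Call site $j$ *light* if $\tilde\mu_j\le\Lambda$, and *heavy* otherwise. Write $U=U^0+U^1$, where the independent summands come from the $\kappa_j$ with light and with heavy $j$, respectively. Note that $U^1$ vanishes at the light sites.

As in the simulation of Lévy processes [Asmussen, Rosiński, 2001], we generate the rare events exactly and match two moments of the frequent ones.

1. Generate $U^0$, and the average $\bar U$ of $\Lambda$ further independent copies of it.
2. For each heavy $j$ put $a_j=\lceil\sqrt{\tilde\mu_j/\Lambda}\,\rceil$. Generate a Poisson process with intensity $(\tilde\mu_j/a_j^2)\kappa_j$, and multiply each of its patterns by $\pm a_j$ with an independent random sign. Let $S$ be the sum of all these vectors.
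3. At light sites keep $U^0_l$. At heavy sites take $u_l=U_l^0+\tilde\mu_l-\bar U_l+S_l$ and *clip* it to $\lceil\max(u_l,\tilde\mu_l/2)\rceil$. Thin the resulting vector.

The expected number of samples used from each $\pi_j$ is at most $2\Lambda^2$. Hence $q=2n\Lambda^2/\varepsilon$ samples suffice, except with probability $\varepsilon$.

*Comparison before thinning.* We measure vectors on the heavy sites in the norm $\|u\|^2=\sum_l u_l^2/\tilde\mu_l$. A computation of mean and variance gives

$$\mathbf E\|\tilde\mu-\bar U-\mathbf EU^1\|=O(\sqrt{n/\Lambda}). \tag{4.4}$$

The vectors $U^1-\mathbf EU^1$ and $S$ are centered compound Poisson vectors. Call their jump intensities $\nu$ and $\nu'$. They have the same covariance matrix, whose trace in our norm is at most $2n$. A pattern from $\kappa_j$ involves only sites $l$ with $\tilde\mu_l\ge\tilde\mu_j$. So all jumps have norm at most $2\sqrt{n/\Lambda}$.

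We compare the two vectors by Lindeberg's method. Let $\phi$ be 1-Lipschitz, and let $\phi_\tau$ be its convolution with a Gaussian of standard deviation $\tau$ in each normalized coordinate. Then $|\phi-\phi_\tau|\le\tau\sqrt n$, and the third directional derivatives of $\phi_\tau$ are $O(\tau^{-2})$. If $Z_t$ is centered compound Poisson with intensity $(1-t)\nu+t\nu'$, then

$$\frac d{dt}\mathbf E\phi_\tau(Z_t)=\int\mathbf E\big[\phi_\tau(Z_t+w)-\phi_\tau(Z_t)-\langle\nabla\phi_\tau(Z_t),w\rangle\big]\,(\nu'-\nu)(dw).$$

The quadratic Taylor terms cancel, so the right side is $O(\tau^{-2}n^{3/2}\Lambda^{-1/2})$. Choose $\tau=\Lambda^{-1/6}$. By Kantorovich duality and (4.4), we can couple $U^1$ with $\tilde\mu-\bar U+S$ at expected distance $O(n^{3/2}\Lambda^{-1/6})$. We choose this coupling independent of $U^0$.

*The effect of thinning.* By Chebyshev's inequality, clipping changes $U$ itself with probability $O(n/\Lambda)$. The binomial distributions with $a$ and $a+1$ trials and success probability $1-\eta$ have distance $O((a\eta)^{-1/2})$. So let $u,u'$ agree at the light sites. After clipping and thinning they yield distributions at distance

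$$O(\eta^{-1/2})\sum_{l\text{ heavy}}\frac{|u_l-u'_l|+1}{\sqrt{\tilde\mu_l}}=O\big(\sqrt{n/\eta}\big)\big(\|u-u'\|+\sqrt{n/\Lambda}\big).$$

Under our coupling this has expectation $O(n^2\eta^{-1/2}\Lambda^{-1/6})=O(\varepsilon)$, as required.

The procedure needs only rational arithmetic, integer square roots, Poisson variables of mean at most $\Lambda$, and $n$ binomial variables. These variables can be generated with total error $\varepsilon$ in the stated size. For a binomial variable one sums the trials if the variance is polynomially bounded, and rounds a normal variable otherwise. ∎

**Proof of Theorem 4.1:** *Upper bound.* Apply Lemma 4.4 with $\delta=\varepsilon/(nq)$. Draw $y_1,\dots,y_M$ independently from $Q$, and write $r_h=\sum_ih_ir_i$. Let $\sigma_1,\dots,\sigma_M$ be random signs. Symmetrization and the contraction principle (see [Boucheron et al., 2013]) give

$$\mathbf E\sup_{\|h\|_1\le1}\Big(\mathbf E_Q|r_h|-\frac1M\sum_k|r_h(y_k)|\Big)\le2\,\mathbf E\max_i\Big|\frac1M\sum_k\sigma_kr_i(y_k)\Big| .$$

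We have $0\le r_i\le K$ and $\mathbf E_Qr_i^2\le K$. By Bernstein's inequality, the right side is at most $\delta$ for some $M=O(K\delta^{-2}\ln 2D)$. Fix points $y_k$ for which the supremum is at most $\delta$. (Estimates of this type are standard for Gelfand widths, compare [Carl, Pajor, 1988].)

Consider the $n(M+1)=e^{O(L)}K$ linear forms $\mu_j$ and $\sum_ip'_{ji}x_ir_i(y_k)$. Assume that they agree on $x$ and $x'$. For a site with $\mu_j>0$ put $h_i=p'_{ji}(x_i-x'_i)/(2\mu_j)$. Then $\|h\|_1\le1$ and $r_h$ vanishes at every $y_k$, so $\mathbf E_Q|r_h|\le\delta$. Hence the distributions $\pi_j$ for $x$ and for $x'$ have distance at most $3\delta$.

Run the procedure of Lemma 4.5 with $\tilde\mu=\mu$ for both inputs. It shows that $\mathrm{TV}(\mathcal L_x,\mathcal L_{x'})\le3nq\delta+O(\varepsilon)=O(\varepsilon)$.

*Lower bound.* Move each entry of $p$ to the nearest point of $[e^{-b},1-e^{-b}]$, where $b=\ln(100n^2)$. The new matrix has capacity $\tilde C=C+O(1)$. Apply Lemma 4.3 to it, with an $\omega$ that achieves capacity. By the optimality conditions for capacity, $I_i=\tilde C$ whenever $\omega_i>0$. Letting $t\to0$ in (4.1) gives $\mathrm{Var}_{P_i}F_i\le2W_i$. So for $i$ drawn from $\omega$, the variable $F_i(Y)$ has mean $\tilde C$ and variance at most $256b^2\tilde C$.

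Feinstein's lemma [Feinstein, 1954] states that for every real $\beta$ there is a code with $M$ codewords and maximal error probability at most $\Pr[F_i(Y)\le\beta]+Me^{-\beta}$. Take

$$\beta=\tilde C-240b\sqrt{\tilde C}-1,\qquad M=\lfloor e^\beta/200\rfloor .$$

By Chebyshev's inequality the error is at most $1/100$. Returning to $p$ costs at most $1/200$. Thus we obtain $M$ inputs $i$ and disjoint sets $B_i\subseteq\{0,1\}^n$ with

$$P_i(B_i)\ge49/50 . \tag{4.5}$$

Suppose that $A$ has fewer than $M-1$ rows. Then some $h\ne0$ supported on these inputs satisfies $Ah=0$ and $\sum_ih_i=0$. Put $x=h_+/\|h\|_1$ and $x'=h_-/\|h\|_1$, and let $B$ be the union of the $B_i$ with $h_i>0$. Counting spikes as in Theorem 3.1, we get

$$\mathcal L_x(B)-\mathcal L_{x'}(B)\ge0.303\cdot0.96-0.091>1/10 .$$

Hence $\dim_\varepsilon(p)\ge\max(1,M-1)\ge e^{C-O(b\sqrt C+b)}$. ∎

The lower bound is already visible in the firing rate of one neuron.

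**Corollary 4.6** *Every release matrix can be extended, by $O(n)$ control inputs and sites and by suitable neurons, to a spiking network $\mathcal S$ such that approximating $f_{\mathcal S}$ within $1/20$ requires $\lfloor e^{C-O(\Gamma)}\rfloor$ entry gates.*

**Proof:** We may assume $M\ge2$ in (4.5). Label $2^k>M/2$ of these inputs by the vectors $a\in\{0,1\}^k$. Add a threshold circuit that outputs the label of $i$ whenever $V\in B_i$. Use its output bits as the excitatory inputs of $v_1,\dots,v_k$ in Theorem 3.1. Property (∗) holds because $1/50+1/200=1/40$, and the rest of that proof is unchanged. ∎

The decoding circuit in this corollary may be large. Theorem 3.1 gives matrices for which it is not needed.

## 5 Simulating Spiking Networks by Sigmoidal Neural Nets

Theorem 4.1 bounds the number of weighted sums that a rate model has to form. We now show that the output rate can also be *computed* at essentially the same cost. We use logistic gates, with activation function $1/(1+e^{-y})$, and one linear output gate.

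**Theorem 5.1** *Let $\mathcal S$ be any spiking network with $s$ neurons, and let $R\ge3$. There is a logistic net that approximates $f_{\mathcal S}(x)$ within $\varepsilon$ for all $x\ge0$ with $\sum_ix_i\le R$, and that has at most*

$$s\cdot\min\big(d,\ e^{C+O(\Gamma)}\big)\cdot\Big(\frac{n\ln R}{\eta\varepsilon}\Big)^{O(1)}$$

*gates. The number of entry gates obeys the same bound without the factor $s$. The same holds for threshold gates.*

By Theorem 3.1, the coefficient of $C$ in the exponent cannot be lowered.

**Proof:** We write "poly" for a factor $(n\ln R/\eta\varepsilon)^{O(1)}$. Put $J=nq$, $\delta=\varepsilon/J$ and $\gamma=\varepsilon/n$, and apply Lemma 4.4. We first use threshold gates.

Call the decision of an entry gate *safe* if its argument has absolute value at least $\zeta=\delta\gamma^2/M$, where $M$ is chosen in Step 2. We will never rely on unsafe decisions. This will allow us to pass to logistic gates at the end.

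*Step 1: Rounding the means.* For each offset $o\in\{\gamma^2,2\gamma^2,\dots,\gamma\}$, round $\mu_j$ down to the grid $o+\gamma\mathbf Z$, and replace a negative result by $0$. The resulting $\tilde\mu_j$ satisfy the hypothesis of Lemma 4.5, and each is either $0$ or at least $\gamma^2$. Binary search finds the grid point with one gate per binary digit.

Call the offset *spoiled* if some $\mu_j$ has distance less than $\zeta$ from its grid. Otherwise all these decisions are safe. Each site spoils at most one offset. So for every $x$, at most a fraction $n\gamma=\varepsilon$ of the offsets is spoiled.

*Step 2: Reducing the number of patterns.* The procedure of Lemma 4.5 has $J$ slots for samples. Let slot $t$ belong to site $j(t)$. For a vector $\tilde\mu$ from Step 1, let $G_{\tilde\mu}(z_1,\dots,z_J)$ be the probability that the output neuron of $\mathcal S$ fires when $V$ is generated by the procedure from the samples $z_t$. Extend $G_{\tilde\mu}$ multilinearly to distributions.

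For $t=1,\dots,J$ in turn we choose patterns $y_{t1},\dots,y_{tM}$. Let $\hat P_{ti}$ select $y_{tk}$ with probability $\hat P_{ti}(k)$ proportional to $r_i(y_{tk})$. This is the likelihood encoder of [Cuff, 2013]. At stage $t$ consider the constant function $1$ and all functions

$$g(z)=G_{\tilde\mu}\big(\hat P_{1i_1},\dots,\hat P_{t-1,i_{t-1}},\,z,\,\bar P_{i_{t+1}},\dots,\bar P_{i_J}\big).$$

They take values in $[0,1]$. There are at most $e^{\rm poly}$ pairs $(g,r_i)$, because only $D$ of the $\bar P_i$ are different.

Draw the $y_{tk}$ independently from $Q$. By Bernstein's inequality, $\frac1M\sum_kr_i(y_{tk})g(y_{tk})$ is within $\delta$ of $\mathbf E_{\bar P_i}g$, except with probability $2e^{-M\delta^2/4K}$. Hence for some power of two $M=2^H=K\cdot{\rm poly}$, one choice of patterns is good for all pairs. For this choice, replacing $\bar P_i$ by $\hat P_{ti}$ in slot $t$ changes $G_{\tilde\mu}$ by $O(\delta)$. Summing over the slots gives

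$$\big|G_{\tilde\mu}(\hat P_{1i_1},\dots,\hat P_{Ji_J})-G_{\tilde\mu}(P'_{i_1},\dots,P'_{i_J})\big|=O(\varepsilon)$$

for all $\tilde\mu$ and all $i_1,\dots,i_J$.

By multilinearity this estimate passes to mixtures. So we still obtain $f_{\mathcal S}(x)\pm O(\varepsilon)$ if each slot $t$ with $\tilde\mu_{j(t)}>0$ receives $y_{tk}$ with probability $\lambda_{tk}/\mu_{j(t)}$, where

$$\lambda_{tk}=\sum_ip'_{j(t)i}\,x_i\,\hat P_{ti}(k).$$

Each $\lambda_{tk}$ is a linear form in $x$.

*Step 3: Turning weights into a list.* In Step 4 we will need about $M$ samples for each slot. Producing them separately would take about $M^2$ gates. We avoid this by resampling along a tree, in the spirit of [Heine et al., 2014].

Fix $t$, and put the weights $\lambda_{tk}$ at the leaves of a binary tree of height $H$. Let $\lambda_w$ be the total weight below node $w$. Let $\rho$ be a sufficiently large constant multiple of $\lceil H/\delta\rceil^3$. A node of height $h$ holds a list of $N_h=2^h\rho$ entries. An entry is either a leaf $k$ below that node, represented by the bits of $y_{tk}$, or it is undefined. At a leaf all entries equal that leaf.

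Let $w$ have children $w'$ and $w''$. For each entry of $w$ we fix a number $\tau\in[0,1]$ and one position in the list of each child. One gate tests whether $\lambda_{w'}-\tau\lambda_w\ge0$. If so, the entry is copied from $w'$, and otherwise from $w''$. It is undefined if the decision is unsafe. Each entry takes $O(n)$ gates, so the whole tree takes $M\cdot{\rm poly}$.

For a set $B$ of leaves below $w$, let $\mathrm{fr}_w(B)$ be the fraction of the entries of $w$ that lie in $B$. We choose the wiring from the leaves upward so that for all $x$ and $B$,

$$\lambda_w\mathrm{fr}_w(B)\ge(\lambda_{w'}-\zeta)\,\mathrm{fr}_{w'}(B)+(\lambda_{w''}-\zeta)\,\mathrm{fr}_{w''}(B)-\frac{2\delta}H\lambda_w . \tag{5.1}$$

To see that this is possible, choose the numbers $\tau$ and the positions at $w$ uniformly and independently. Fix $B$ and the two child lists. For $a\in[0,1]$, consider the fraction of entries that have $\tau\le a$ and whose candidate from $w'$ lies in $B$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], this fraction is within $\delta/H$ of $a\,\mathrm{fr}_{w'}(B)$ for all $a$ at once, except with probability $2e^{-2N_h\delta^2/H^2}$. The same holds for $1-\tau$ and $w''$. These two estimates imply (5.1).

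As $x$ varies, the decisions at one lower node, including their safety, are determined by two cuts in its sorted sequence of values $\tau$. Hence at most $(N_h+1)^{2^{h+1}}$ pairs of child lists occur. There are $2^{2^h}$ sets $B$. By the choice of $\rho$, the union bound succeeds.

Let $\lambda(B)$ be the weight of $B$, and put $e_w=\max_B(\lambda(B)-\lambda_w\mathrm{fr}_w(B))$. This vanishes at the leaves, and (5.1) gives

$$e_w\le e_{w'}+e_{w''}+2\zeta+2\delta\lambda_w/H .$$

At the root we get $e_w\le2\delta\gamma^2+2\delta\mu_{j(t)}$. If $\tilde\mu_{j(t)}>0$, then $\mu_{j(t)}\ge\gamma^2$. In this case a uniformly chosen entry of the root list is within distance $4\delta$ of the distribution required in Step 2.

*Step 4: Removing the randomness.* A *seed* consists of an offset, one position in each root list, the random bits of the procedure, and the thresholds $\vartheta_l$. For a fixed seed, ${\rm poly}$ gates compute the binary digits of $V$ from the selected entries, and $s$ further gates evaluate (2.2). Slots with $\tilde\mu_{j(t)}=0$ are masked by AND gates.

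We regard the result as undefined if the offset is spoiled, or if some unmasked slot holds an undefined entry. By Steps 1 to 3, for every $x$ a random seed gives the result $1$ with probability $f_{\mathcal S}(x)\pm O(\varepsilon)$. It gives an undefined result with probability $O(\varepsilon)$.

The results of all seeds depend on $x$ only through the root lists, the rounded means, and the set of spoiled offsets. These have at most $e^{M\cdot\rm poly}$ joint values. We now argue as in [Newman, 1991]. By Hoeffding's inequality and a union bound, some collection of $M\cdot{\rm poly}$ seeds reproduces both probabilities within $\varepsilon$ for every $x$. We build the circuits for these seeds, all sharing the gates of Steps 1 and 3. The linear output gate averages their results. This takes $sK\cdot{\rm poly}$ gates, and entry gates occur only in Steps 1 and 3.

*Step 5: Logistic gates.* Every threshold gate other than the entry gates has boolean inputs. So we can shift its bias to keep its argument away from $0$. We implement copying and masking with AND gates that have argument $c+z-3/2$. If the control bit $c$ is $0$, this argument is at most $-1/2$ for every $z\in[0,1]$. Hence undefined values cannot disturb defined ones.

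Now multiply the weights and biases of all threshold gates by a large constant, and use the logistic activation function. By induction along the circuit, all defined values converge to their boolean values as the constant grows, uniformly in $x$. Undefined results stay in $[0,1]$ and contribute $O(\varepsilon)$ to the average. ∎

We discuss three kinds of connectivity, with $\varepsilon$ and $\eta$ fixed.

**Application 1.** Assume that all $p_{ji}$ lie in $[1/4,3/4]$. Then we can take $b=O(1)$ in (4.3) and in the lower bound, and $\Gamma$ may be replaced by $\sqrt{LC}+L$. Hence the rate dimension is polynomial in $n$ *if and only if* $C=O(\log n)$.

For example, let there be $2^n$ inputs, one for each choice of signs in $p_{ji}=\frac12\pm\frac1{4\sqrt n}$. The coefficients in (2.3), with $T=\emptyset$ included, form a tensor power of an invertible $2\times2$ matrix. So all $2^n-1$ correlation variables are linearly independent. But each $P_i$ has bounded relative entropy with respect to the uniform distribution, and therefore $C=O(1)$. Every spiking network with these synapses can be simulated by $s\,(n\ln R)^{O(1)}$ sigmoidal gates.

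**Application 2.** Assume that every spike causes on average at most $a\le n/2$ releases. Then the entropy of $Y$, and hence $C$, is at most $a\ln(en/a)$. If $a$ is polylogarithmic in $n$, the overhead of a sigmoidal simulation is at most quasipolynomial. An exponential advantage therefore requires strongly diverging axons.

**Application 3.** Let each connection be present independently with probability $1/2$, and let its release probability be a fixed $p_0$. Assume $d\le e^{cn}$ for a small constant $c=c(p_0)$. With high probability, for all $i\ne i'$ there are at least $n/8$ sites that are reached by $u_i$ but not by $u_{i'}$. A release pattern then identifies its source, except with probability $d(1-p_0)^{n/8}$. Hence $C=\ln d-o(1)$. If $\ln d$ grows faster than $\ln^3n$, the rate dimension is $d^{1-o(1)}$. Thus random wiring admits essentially no reduced rate description.

## 6 Recurrent Computations with Firing Correlations

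Now let the input rates vary over time windows $t=1,2,\dots$, and let the neurons in (2.2) also receive the outputs from the previous window. A run over $N$ windows can be unrolled into a network with $dN$ inputs, $nN$ sites, $sN$ neurons, and capacity at most $C+\ln N$. By Theorem 5.1, an exponential advantage at polynomial total rate requires exponentially many inputs or exponentially many windows.

Theorem 3.1 uses many inputs, which as usual are not counted as gates. Long runs give a separation that counts all neurons and synapses, and that applies to a wider class of models. A *closed model* has a state $z(t)=\Phi_t(z(t-1),x(t))\in\mathbf R^m$, with fixed $z(0)$ and arbitrary continuous maps $\Phi_t$. Its output is any function of the state. This covers recurrent sigmoidal nets, also with product terms, and every continuous moment closure.

**Theorem 6.1** *For $N=2^k$ there is a recurrent spiking network with two inputs and $O(k)$ neurons and synapses that has the following property. Any closed model that predicts its output rate in window $2N$ within $1/3$, for all input sequences, has at least $N-1$ state variables.*

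**Proof:** Each input has one site, with release probability $1/2$. The first release from $u_1$, say in window $\tau$, starts a binary counter. The counter emits a pulse in window $\tau+N$. If this pulse coincides with a release from $u_2$, the output neuron fires from then on. This takes $O(k)$ threshold neurons of bounded fan-in.

For a distribution $\omega$ on $\{1,\dots,N\}$, keep $u_2$ silent in the first $N$ windows and put

$$x_1(t)=2\ln\frac{1-0.9\sum_{t'<t}\omega_{t'}}{1-0.9\sum_{t'\le t}\omega_{t'}} .$$

Then $\Pr[\tau=t]=0.9\,\omega_t$, and $z(N)$ is a continuous function of $\omega$.

Suppose that $m\le N-2$. The topological Radon theorem [Bajmóczy, Bárány, 1979] says that a continuous map from an $(m+1)$-dimensional simplex to $\mathbf R^m$ identifies two points in disjoint faces. So there are $\omega,\omega'$ with disjoint supports that lead to the same state $z(N)$.

Continue both input sequences in the same way. Keep $u_1$ silent. Give $u_2$ the rate $2\ln10$ in the windows $t+N$ with $\omega_t>0$, and the rate $0$ otherwise. The output rate in window $2N$ is $0.81$ for $\omega$ and $0$ for $\omega'$. The closed model gives the same prediction for both. ∎

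## 7 Conclusions

We have shown that the exponential power of correlation variables does not depend on choosing their parameters freely. It is present in networks of threshold neurons with Poisson inputs and unreliable synapses, and it shows up as a constant difference in one firing rate.

We have also identified the quantity that controls this power. A release matrix of capacity $C$ supports about $e^C$ effective variables, and a sigmoidal net of corresponding size can simulate every computation based on them. Counting linearly independent correlation variables can overestimate this number exponentially, as Application 1 shows. The capacity depends only on the responses to single spikes, so it can in principle be estimated without measuring correlations of high order.

Our upper bounds assume independent Poisson inputs and constant release probabilities. The simulating nets are shown to exist, and we do not claim that they can be learned. It remains open whether the same law holds for synapses with short-term dynamics. It also remains open whether the error term $\Gamma$ can be reduced to $\sqrt{LC}+L$ for all release matrices.
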